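# A Contraction Proof of the Quadratic Bound on Deep Neural Network Taylor Remainders

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov-based analyses of deep neural network (DNN) controllers require a bound on the error made by linearizing the network in its parameters. Patil, Fallin, Nino, Hart, and Dixon showed that this error is at most the squared parameter error times a quadratic polynomial in the norm of the input. This paper gives a short, self-contained proof of that theorem under the same hypotheses. The layers are stacked into one equation, which is a contraction in a weighted norm, and the equation is differentiated twice. No induction over the layers and no expansion of the Jacobian or Hessian is needed. The resulting polynomial has an explicit two-term formula.

## 1 Introduction

Adaptive controllers that update a DNN in real time are commonly analyzed through a first-order Taylor expansion in the network parameters. Their stability analysis must account for the growth of the Taylor remainder with the input. For fully-connected networks with parameters in a compact convex set, Patil et al. [1, Theorem 1] showed that this growth is at most quadratic. Bounds of this form are used in several identification and control designs [2]–[4].

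Existing derivations work through the network one layer at a time. The proof in [1] bounds the layer outputs by induction, bounds each Jacobian block, expands the Hessian block for each pair of layers, and sums over all pairs and all outputs. The closest other results bound the Lipschitz constant of the parameter Jacobian, which also controls the remainder. Herrera, Krach, and Teichmann [5, Theorem 3.1] and Roulet and Harchaoui [6] do so by propagating coupled constants through the layers. Mu and Klabjan [7] estimate the backpropagation factors of each layer.

This paper treats all layers at once. The network is written as $x=W\psi(x)$, in a norm for which the right-hand side is $\frac12$-Lipschitz in $x$. Each quantity to be estimated is then at most half of itself plus a known term. Three such inequalities give the theorem and its constants, with no recurrence to solve.

The ingredients are known. The fixed-point form of a feedforward network and its rescaling to a contraction appear in El Ghaoui et al. [8, Sections 2.5 and 3.2]. Exponentially weighted norms go back to Bielecki [9], and weighted maximum norms give Lipschitz and curvature bounds for implicit networks in [10], [11]. Derivative estimates for the fixed point of a contraction are standard (e.g., [12, Lemma 3]), as is the use of directional derivatives in place of a full Hessian [13]. The contribution here is to combine these ideas into a short proof of the remainder bound. None of the cited results is invoked: the proof uses only the product and chain rules, the mean value inequality, and Taylor's formula in one variable.

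## 2 Preliminaries on the Network Architecture

The setting is that of [1]. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Fix a number $k\ge1$ of hidden layers and widths $L_0=L_{\rm in}+1,\ L_1,\dots,L_k,\ L_{k+1}=n$. For an input $\sigma\in\mathbb R^{L_{\rm in}}$, let $\sigma_a\triangleq[\sigma^\top\ 1]^\top$. The weights and biases form matrices $V_j\in\mathbb R^{L_j\times L_{j+1}}$, $j\in\{0,\dots,k\}$, whose entries are collected in $\theta\in\mathbb R^p$. The DNN is $\Phi(\sigma,\theta)\triangleq\Phi_k$, where

$$
\Phi_0\triangleq V_0^\top\sigma_a,\qquad \Phi_j\triangleq V_j^\top\phi_j(\Phi_{j-1}),\quad j\in\{1,\dots,k\}. \tag{1}
$$

**Assumption 1.** Each activation $\phi_j:\mathbb R^{L_j}\to\mathbb R^{L_j}$ is twice continuously differentiable, and there are constants $\mathfrak a_0,\mathfrak b_0,\mathfrak c_0>0$ such that, for all $j$, $y$, and $v$,

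$$
\|\phi_j(0)\|\le\mathfrak a_0,\qquad \|\phi_j'(y)v\|\le\mathfrak b_0\|v\|,\qquad \|\phi_j''(y)[v,v]\|\le\mathfrak c_0\|v\|^2 .
$$

*Remark 1.* Every network admitted in [1] satisfies Assumption 1 with the same constants. The growth condition $\|\phi_j(y)\|\le\mathfrak a_1\|y\|+\mathfrak a_0$ imposed there is needed here only at $y=0$. The activations in [1] act element-wise, with last entry equal to $1$, so the third inequality holds whenever the scalar second derivatives are bounded by $\mathfrak c_0$. Element-wise structure is not required below.

## 3 Bounding Analysis for the Stacked Network and Its Derivatives

In this section, Lemma 1 bounds the two factors of the stacked network, and Lemma 2 deduces bounds on its derivatives. Fix an input $\sigma$ and a radius $\bar\theta>0$, and let

$$
\lambda\triangleq\max\{1,\,2\mathfrak b_0\bar\theta\},\qquad s\triangleq\|\sigma\|+1+\mathfrak a_0 . \tag{2}
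$$

Stack the layer outputs as $x\triangleq(\Phi_0,\dots,\Phi_k)$, and define

$$
W_\theta\triangleq\operatorname{blkdiag}(V_0^\top,\dots,V_k^\top),\qquad 
\psi(y_0,\dots,y_k)\triangleq\big(\sigma_a,\phi_1(y_0),\dots,\phi_k(y_{k-1})\big).
$$

The matrix $W_\theta$ is linear in $\theta$, and (1) becomes

$$
x=W_\theta\,\psi(x). \tag{3}
$$

Any vector with blocks $y_0,\dots,y_k$ is measured in the norm

$$
|y|\triangleq\max_{0\le j\le k}\lambda^{k-j}\|y_j\| .
$$

The reason for this choice is that $\psi$ moves each block to the next position, where the weight is smaller by the factor $\lambda$.

**Lemma 1.** *For all $\theta\in\mathbb R^p$ and all block vectors $y,v,z$ of compatible sizes,*

$$
|W_\theta z|\le\|\theta\|\,|z|,\qquad 
|\psi(0)|\le\lambda^k s,\qquad 
|\psi'(y)v|\le\frac{\mathfrak b_0}{\lambda}|v|,\qquad 
|\psi''(y)[v,v]|\le\frac{\mathfrak c_0}{\lambda^2}|v|^2 .
$$

*Proof.* The first bound holds because $\|V_j^\top\|$ is at most the Frobenius norm of $V_j$, which is at most $\|\theta\|$. The second holds because each block of $\psi(0)$ has norm at most $s$. Block $0$ of $\psi$ is constant. For $j\ge1$, block $j$ of the two derivatives has weighted norm at most $\mathfrak b_0\lambda^{k-j}\|v_{j-1}\|$ and $\mathfrak c_0\lambda^{k-j}\|v_{j-1}\|^2$, respectively. The last two bounds therefore follow from $\|v_{j-1}\|\le\lambda^{k-j}\|v_{j-1}\|\le|v|/\lambda$. ∎

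By (1), $x$ is a finite composition of twice continuously differentiable maps of $\theta$. Hence (3) can be differentiated directly, without an implicit function theorem.

**Lemma 2.** *Let $\|\theta\|\le\bar\theta$ and $u\in\mathbb R^p$, and let $\dot x$ and $\ddot x$ denote the first and second derivatives of $t\mapsto x(\theta+tu)$ at $t=0$. Then*

$$
|\dot x|\le4\lambda^k s\|u\|,\qquad 
\tfrac12|\ddot x|\le\big(16\,\mathfrak c_0\bar\theta\lambda^{2k-2}s^2+8\,\mathfrak b_0\lambda^{k-1}s\big)\|u\|^2 .
$$

*Proof.* Since $W_{\theta+tu}=W_\theta+tW_u$, differentiating (3) twice yields

$$
\begin{aligned}
\dot x&=W_\theta\psi'(x)\dot x+W_u\psi(x),\\
\ddot x&=W_\theta\psi'(x)\ddot x+W_\theta\psi''(x)[\dot x,\dot x]+2W_u\psi'(x)\dot x .
\end{aligned} \tag{4}
$$

The mean value inequality, Lemma 1, and (3) give $|\psi(x)|\le\frac{\mathfrak b_0}{\lambda}|W_\theta\psi(x)|+|\psi(0)|$. Applying Lemma 1 and $\mathfrak b_0\bar\theta/\lambda\le\frac12$ to this inequality and to (4) yields

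$$
\begin{aligned}
|\psi(x)|&\le\tfrac12|\psi(x)|+\lambda^k s,\\
|\dot x|&\le\tfrac12|\dot x|+\|u\|\,|\psi(x)|,\\
|\ddot x|&\le\tfrac12|\ddot x|+\frac{\mathfrak c_0\bar\theta}{\lambda^2}|\dot x|^2+\frac{2\mathfrak b_0}{\lambda}\|u\|\,|\dot x| .
\end{aligned} \tag{5}
$$

The first line gives $|\psi(x)|\le2\lambda^k s$. The second then gives $|\dot x|\le4\lambda^k s\|u\|$. Substituting this into the third gives the bound on $\frac12|\ddot x|$. ∎

## 4 Bound on the Remainder of the First-Order Taylor Approximation

Let $\Theta\subset\mathbb R^p$ be compact and convex, and choose $\bar\theta>0$ such that $\|\theta\|\le\bar\theta$ on $\Theta$. For $\theta^*,\hat\theta\in\Theta$, let $\tilde\theta\triangleq\theta^*-\hat\theta$. The Lagrange remainder of [1] is

$$
R(\sigma,\tilde\theta)=\Phi(\sigma,\theta^*)-\Phi(\sigma,\hat\theta)-\frac{\partial\Phi}{\partial\theta}(\sigma,\hat\theta)\,\tilde\theta ,
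$$

where the notation suppresses the dependence on $\hat\theta$. The following is [1, Theorem 1], together with an explicit choice of the polynomial.

**Theorem 1.** *Under Assumption 1, there is a polynomial $\rho_0(\|\sigma\|)=a_2\|\sigma\|^2+a_1\|\sigma\|+a_0$ with $a_2,a_1,a_0>0$ such that*

$$
\|R(\sigma,\tilde\theta)\|\le\rho_0(\|\sigma\|)\,\|\tilde\theta\|^2
$$

*for all $\sigma\in\mathbb R^{L_{\rm in}}$ and all $\theta^*,\hat\theta\in\Theta$. With $\lambda$ as in (2), one may take*

$$
\rho_0(\|\sigma\|)=16\,\mathfrak c_0\bar\theta\lambda^{2k-2}\big(\|\sigma\|+1+\mathfrak a_0\big)^2+8\,\mathfrak b_0\lambda^{k-1}\big(\|\sigma\|+1+\mathfrak a_0\big). \tag{6}
$$

*Proof.* The polynomial (6) is quadratic, and its three coefficients are positive. Let $g(t)\triangleq\Phi(\sigma,\hat\theta+t\tilde\theta)$. This is the last block of $x(\hat\theta+t\tilde\theta)$, and that block has weight $1$. For $t\in[0,1]$, the point $\hat\theta+t\tilde\theta$ lies in $\Theta$, so Lemma 2 with $u=\tilde\theta$ gives $\|g''(t)\|\le2\rho_0(\|\sigma\|)\|\tilde\theta\|^2$. By Taylor's formula,

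$$
\|R(\sigma,\tilde\theta)\|=\|g(1)-g(0)-g'(0)\|=\left\|\int_0^1(1-t)\,g''(t)\,dt\right\|\le\rho_0(\|\sigma\|)\|\tilde\theta\|^2 . \qquad ∎
$$

The remaining remarks concern the size of the constants and are not needed for the theorem. In the examples, $\Theta$ is the ball of radius $\bar\theta$, the input and output are scalar, and each hidden layer has one non-constant neuron. All parameters other than the weights $w_0,\dots,w_k$ along this chain are zero.

*Remark 2.* For $2\mathfrak b_0\bar\theta\ge1$, the leading coefficient in (6) is $a_2=4^{k+1}\mathfrak c_0\mathfrak b_0^{2k-2}\bar\theta^{2k-1}$. Neither the degree $2$ in $\|\sigma\|$ nor the exponent $2k-1$ of $\bar\theta$ can be lowered in general. To see this, use the cosine in the last hidden layer and the identity in the others, so that $\Phi=w_k\cos(w_{k-1}\cdots w_0\sigma)$. Fix $w_1=\dots=w_k=r\triangleq\bar\theta/\sqrt{k+1}$ and perturb $w_0$ about $0$. Then $\|R\|/\|\tilde\theta\|^2\to\frac12r^{2k-1}\sigma^2$ as the perturbation tends to zero.

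*Remark 3.* The factor $4^{k+1}$ comes from choosing the contraction constant $\frac12$. For any $\lambda\ge1$ with $\lambda>\mathfrak b_0\bar\theta$, the inequalities (5) hold with $\mathfrak b_0\bar\theta/\lambda$ in place of $\frac12$. The numbers $16$ and $8$ in (6) then become $M^5/2$ and $M^3$, where $M\triangleq(1-\mathfrak b_0\bar\theta/\lambda)^{-1}$. If $\mathfrak b_0\bar\theta\ge1$, the choice $\lambda=(1+1/k)\mathfrak b_0\bar\theta$ gives $M=k+1$ and $a_2\le4(k+1)^5\mathfrak c_0\mathfrak b_0^{2k-2}\bar\theta^{2k-1}$.

*Remark 4.* The polynomial (6) differs from the triple sum constructed in the proof of [1, Theorem 1], and it is not claimed to be smaller. That sum is not part of the theorem's statement, and it needs a correction when $\bar\theta$ is small. For $k=n=1$ and $\mathfrak a_0=\mathfrak a_1=\mathfrak b_0=1$, the sum tends to $1$ as $\bar\theta\to0$ with $\sigma$ fixed. The identity activation has these constants and gives $\Phi=w_1w_0\sigma$. Taking $\hat\theta=0$ and $w_0^*=w_1^*\neq0$ yields $\|R\|=\frac12\|\sigma\|\|\tilde\theta\|^2$, which exceeds that bound when $\|\sigma\|>2$ and $\bar\theta$ is small. The statement of the theorem is unaffected.
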